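# Extra-Gradient and Optimistic Gradient Descent Converge at Rate $\mathcal O(T^{-\alpha})$ Outside a Set of Instances of Codimension $1/\alpha$

Claude

*Autonomous unpublished manuscript*

## Abstract

On every fixed monotone Lipschitz variational inequality, the last iterates of the extra-gradient and optimistic gradient methods converge at rate $o(1/\sqrt T)$. We ask how many instances are actually slow. Fix the operator and the domain in $\mathbb R^d$, and vary only a constant term $b$. We show that, for every $\alpha>1/2$, the set of $b$ for which the tangent residual fails to be $\mathcal O(T^{-\alpha})$ has Hausdorff dimension at most $d-1/\alpha$. A single convex-concave problem attains this value for all $\alpha$ simultaneously. If the domain is compact and $b$ is Gaussian, the expected residual of the last iterate is $\mathcal O(T^{-3/2})$, which is faster than the time average, and the expected number of iterations is logarithmic in the accuracy. These two bounds are also tight. The upper bounds follow from a dimension-free estimate on the time that a trajectory can spend in an arbitrary ball.

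## 1. Introduction

Monotone variational inequalities (VIs) include convex minimization, convex-concave saddle-point problems and two-player zero-sum games [7]. The standard first-order methods for them are Korpelevich's *extra-gradient* method (EG) [10] and Popov's *optimistic* variant (OGDA) [16]. Their time averages converge at rate $\mathcal O(1/T)$ (see [15]), while their last iterates have worst-case rate $\Theta(1/\sqrt T)$ [5, 9]. On a fixed instance the last iterate does better, and two results describe the extremes.

- Tseng [21] proved linear convergence of EG under an error bound, which holds for affine operators on polyhedra.
- Antonakopoulos, Farina and Cevher [3] proved the rate $o(1/\sqrt T)$ for both methods on every fixed monotone Lipschitz VI. They point out that the lower bound of [9] is fragile, since its instance depends on the horizon, and they suggest studying this fragility further.

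A whole range of polynomial rates lies between these extremes. We measure the fragility of each of them by the size of the set of perturbations under which it survives. Our perturbations are *tilts*, which replace the operator $\mathcal A$ by $\mathcal A-b$ for a vector $b\in\mathbb R^d$. Mignot's differentiability theorem [12] gives a local error bound for almost every tilt for which the problem is solvable (compare [17]). Slow tilts therefore form a Lebesgue null set, but this does not distinguish the rate $T^{-0.51}$ from the rate $T^{-100}$.

**Contributions.** Our main result is the following.

*For every $\alpha>1/2$, the tilts on which EG or OGDA is slower than $T^{-\alpha}$ have codimension at least $1/\alpha$, and this is best possible.*

More precisely:

1. For every monotone Lipschitz operator on every closed convex domain, these tilts have zero $(d-1/\alpha)$-dimensional Hausdorff measure (Theorem 1). For one convex-concave problem, they have dimension exactly $d-1/\alpha$ for all $\alpha>1/2$ (Theorem 2).
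2. Under a Gaussian tilt, we determine the worst-case *expected* iteration count and the worst-case expected last-iterate rate, which is $T^{-3/2}$ (Theorem 3). The dimension enters only through the Gaussian width of the domain. For matrix games, this strengthens the high-probability guarantee of Anagnostides and Sandholm [2] to a bound in expectation (Corollary 4).
3. We localize the summability of squared residuals on which [3] is built. While the residual stays of order $\varepsilon$, a trajectory with step size $\gamma$ visits any ball of radius $W\ge\gamma\varepsilon$ at most $\mathcal O(W^2/(\gamma\varepsilon)^2)$ times (Theorem 5). The ball need not contain a solution.

## 2. Problem Setup and Notation

Norms are Euclidean, and $\mathbb B(z,W)$ is the closed ball with center $z$ and radius $W$. We write $\mathcal H^s$ for Hausdorff measure and $\dim_H$ for Hausdorff dimension. The letters $C,c$ denote positive absolute constants that may change from line to line.

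### 2.1. The Variational Inequality Problem and Its Tilts

Let $\mathcal X\subseteq\mathbb R^d$ be non-empty, closed and convex. Let $\mathcal A:\mathcal X\to\mathbb R^d$ be monotone and $L$-Lipschitz. For $b\in\mathbb R^d$, put $\mathcal A_b=\mathcal A-b$ and consider the problem

$$\text{find }x^*\in\mathcal X\text{ such that }\langle\mathcal A_b(x^*),x-x^*\rangle\ge0\text{ for all }x\in\mathcal X.\tag{VI}$$

We call $b$ *solvable* if (VI) has a solution. When $\mathcal X$ is compact, every $b$ is solvable.

### 2.2. Tangent Residual and Restricted Gap Function

Let $\mathcal N_{\mathcal X}(x)$ be the normal cone of $\mathcal X$ at $x$, and let $\mathcal C\subseteq\mathcal X$ be a non-empty compact test domain. The *tangent residual* and the *restricted gap* are

$$r_b(x)=\min_{\zeta\in\mathcal N_{\mathcal X}(x)}\|\mathcal A_b(x)+\zeta\|,\qquad \operatorname{Gap}_{\mathcal C}(x)=\sup_{x'\in\mathcal C}\langle\mathcal A_b(x'),x-x'\rangle .$$

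Monotonicity gives $\langle\mathcal A_b(x'),x-x'\rangle\le\langle\mathcal A_b(x)+\zeta,x-x'\rangle$ for every $\zeta\in\mathcal N_{\mathcal X}(x)$. Hence

$$\operatorname{Gap}_{\mathcal C}(x)\le r_b(x)\,\sup_{x'\in\mathcal C}\|x-x'\|.\tag{1}$$

### 2.3. Overview of the Methods

We write $x_t$ for the base states and $y_t$ for the leading states. From $x_0\in\mathcal X$, both methods iterate

$$y_t=\Pi_{\mathcal X}\big(x_t-\gamma\mathcal A_b(p_t)\big),\qquad x_{t+1}=\Pi_{\mathcal X}\big(x_t-\gamma\mathcal A_b(y_t)\big).$$

EG takes $p_t=x_t$. OGDA takes $p_t=y_{t-1}$, with $p_0=x_0$. Throughout, the step size satisfies

$$0<\gamma\le 1/(4L),\tag{Constant}$$

which includes the constant step sizes of [3]. A *run* is the trajectory given by a choice of method, step size and initial point. We abbreviate $r_t=r_b(x_t)$.

## 3. The Size of the Set of Slow Instances for EG/OGDA

The question we answer is the following.

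*For a fixed operator and a given exponent $\alpha$, how large can the set of tilts be on which the last iterate is slower than $T^{-\alpha}$?*

### 3.1. The Dimension of the Slow Tilts

**Theorem 1** *Let $d\ge2$ and $\alpha>1/2$. There is a set $\mathcal E_\alpha\subseteq\mathbb R^d$, depending only on $\mathcal A$, $\mathcal X$ and $\alpha$, with*

$$\mathcal H^{\,d-1/\alpha}(\mathcal E_\alpha)=0,$$

*such that for every solvable $b\notin\mathcal E_\alpha$, every run of EG or OGDA satisfies*

$$r_b(x_T)+r_b(y_T)=\mathcal O(T^{-\alpha}).$$

*The same upper bound holds for $\operatorname{Gap}_{\mathcal C}(x_T)$ and $\operatorname{Gap}_{\mathcal C}(y_T)$.*

For example, $\mathcal E_1$ projects to a null set on every hyperplane. So along almost every line of tilts in a given direction, *every* solvable instance has last-iterate rate $\mathcal O(1/T)$.

The dimension in Theorem 1 cannot be lowered, even for unconstrained saddle-point problems.

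**Theorem 2** *For every $d\ge2$ there is a convex-concave $C^1$ function on $\mathbb R^{d-1}\times\mathbb R$ whose saddle operator $\mathcal A$ is $1$-Lipschitz and has the following property on $\mathcal X=\mathbb R^d$. For either method, every $0<\gamma\le1/4$ and every initial point,*

$$\dim_H\Big\{b\in\mathbb R^d:\ \limsup_{T\to\infty}T^\alpha r_b(x_T)=\infty\Big\}=d-\frac1\alpha\qquad\text{for all }\alpha>\frac12 .$$

At $\alpha=1/2$ this set is empty by [3, 5]. Immediately above $1/2$, its dimension already exceeds $d-2$.

### 3.2. The Last Iterate under a Random Tilt

Suppose now that $\mathcal X$ is compact with diameter $D>0$. Its *Gaussian width* is $w=\mathbb E\sup_{x\in\mathcal X}\langle g,x\rangle$, where $g\sim N(0,I_d)$. Let $T_\varepsilon$ be the least $T$ such that $r_t\le\varepsilon$ for all $t\ge T$.

**Theorem 3** *Let $b\sim N(b_0,\sigma^2I_d)$ and $\kappa=1+w^2/(\gamma\sigma)^2$. For either method, every initial point, every $\varepsilon>0$ and every $T\ge1$,*

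$$\mathbb E\,T_\varepsilon\le C\kappa\log\Big(2+\frac\sigma\varepsilon\Big),\qquad \mathbb E\,r_T\le\frac{C\kappa D}{\gamma T^{3/2}},\qquad \mathbb E\operatorname{Gap}_{\mathcal X}(x_T)\le\frac{C\kappa D^2}{\gamma T^{3/2}}.$$

*Conversely, let $\mathcal X$ be the unit disc, $x_0=b_0=0$ and $\sigma\le L$. Given $\varepsilon\le\sigma/16$ and $T\ge(\gamma\sigma)^{-2}$, each of the three bounds is attained, up to an absolute constant, by a skew-symmetric linear operator of norm at most $L$.*

In this model the time average can have expected residual and gap $\Omega(1/T)$ (Appendix C.1). A random tilt therefore reverses the ordering of last and averaged iterates found in [9].

The usual route through a global error bound $\operatorname{dist}(x,\text{solutions})\le\chi\,r_b(x)$ does not give Theorem 3. It bounds the number of iterations per halving of the residual by $\mathcal O(1+\chi^2/\gamma^2)$. But already for $\mathcal A=0$ on $[-1,1]$, the best constant is $\chi=2/|b|$, which has infinite mean.

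**Corollary 4** *Let $n\ge2$ and $\sigma\le1$. Let $P$ be a matrix in $[-1,1]^{n\times n}$ plus independent $N(0,\sigma^2)$ entries. Run EG or OGDA on the zero-sum game with payoff matrix $P$, using $\gamma=1/(4\|QPQ\|)$, where $Q=I-\mathbf 1\mathbf 1^\top/n$. For $\varepsilon\le1/2$, the expected number of iterations after which the duality gap stays at most $\varepsilon$ is at most $C\sigma^{-2}n^3\log n\,\log(1/\varepsilon)$.*

### 3.3. Local Summability of the Residual

We use the non-increasing potential of [5], together with its dyadic *epochs*:

$$\rho_t=\big(r_t^2+\|\mathcal A(x_t)-\mathcal A(p_t)\|^2\big)^{1/2},\qquad I_\varepsilon=\{t\ge0:\ \varepsilon/2<\rho_t\le\varepsilon\}.$$

For EG, $\rho_t=r_t$. The upper bounds above rest on the following estimate.

**Theorem 5** *For every solvable $b$, every run, every $z\in\mathbb R^d$ and all $\varepsilon,W>0$,*

$$\#\{t\in I_\varepsilon:\ x_t\in\mathbb B(z,W)\}\le C\Big(1+\frac{W^2}{\gamma^2\varepsilon^2}\Big).$$

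When $z$ is a solution, this is the familiar Fejér estimate. For other centers the trajectory may leave the ball and return many times, and the theorem counts all of these visits.

Theorem 5 forces a long epoch to spread out over many approximate solutions. Minty's parametrization [13] turns these into mass near $b$, for a measure on the space of tilts that does not depend on $b$. An epoch of length $N$ requires mass of order $N\varepsilon^d$ in $\mathbb B(b,2\varepsilon)$, and a finite measure can be this concentrated only on a small set. The details are in Appendix D.

## 4. Conclusions

We determined how large the set of tilts with a given slow rate can be, and we obtained the tight expected rate under a random tilt. The theorems concern constant step sizes, and we do not know whether they extend to the adaptive step sizes of [3]. Theorem 2 proves sharpness for the tangent residual; for the restricted gap we prove only the upper bound on the dimension. The absolute constant in Theorem 5 is large and has not been optimized.

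## Appendix A. Further related work

Last-iterate guarantees for parameter-free variants of EG are given in [18], which also reviews the recent literature. Smoothed analysis is due to Spielman and Teng [19]. The closest result to Theorem 3 is [2, Theorem 1.2]. It shows that EG and OGDA solve a Gaussian-perturbed $n\times m$ matrix game in $\operatorname{poly}(n,m,1/\sigma)\log(1/\varepsilon)$ iterations with high probability, by estimating an error-bound constant.

Alberti and Ambrosio [1] use Minty's parametrization to bound the area of monotone graphs. They also show that the points at which a monotone map has a $k$-dimensional value form a set of dimension at most $d-k$. Our measure on tilts is of the same kind. The new step is to bound running times by it, through Theorem 5. A one-dimensional relative of that theorem is the length bound for self-contracted sequences in convex minimization [4].

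Several ideas in the proofs are borrowed. Testing the regret inequality at an average of leading states is the ergodic argument of [15]. Comparing two pieces of a trajectory with an error of order $\sqrt k$ is in the spirit of [6]. Counting disjoint translates is the idea behind Ruzsa's covering lemma [20]. The construction for Theorem 2 places copies of the rotation of [9] on a sequence of grids, in the manner of the Jarník–Besicovitch theorem [8, Chapter 10].

## Appendix B. Preliminaries

We use the following result of Cai, Oikonomou and Zheng.

**Proposition 6** ([5, Theorem 2 and Appendix E.3]; see also [3, Propositions 11 and 13]) *Under* (Constant)*, the sequence $\rho_t$ is non-increasing for both EG and OGDA.*

The next proposition is a version of the template inequalities in [3, Propositions 9 and 10]. Put $\pi_t=4\gamma^2\|\mathcal A(x_t)-\mathcal A(p_t)\|^2$, so that $\pi_0=0$.

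**Proposition 7** *For all $t\ge0$ and $x\in\mathcal X$,*

$$\max\big\{\|y_t-x_t\|,\ \|x_{t+1}-x_t\|,\ \sqrt{\pi_t}\big\}\le2\gamma\rho_t,\qquad r_b(y_t)\le4\rho_t,\tag{2}$$

$$2\gamma\langle\mathcal A_b(y_t),y_t-x\rangle+\tfrac1{12}\gamma^2\rho_{t+1}^2\le\|x_t-x\|^2-\|x_{t+1}-x\|^2+\pi_t-\pi_{t+1}.\tag{3}$$

*If $x^*$ solves* (VI)*, then*

$$\|x_t-x^*\|\le\|x_0-x^*\|,\qquad\sum_{t\ge1}\rho_t^2\le\frac{12\|x_0-x^*\|^2}{\gamma^2}.\tag{4}$$

**Proof** Write $a=\|x_t-y_t\|$ and $e=\|x_{t+1}-y_t\|$. For every $\zeta\in\mathcal N_{\mathcal X}(x_t)$ we have $x_t=\Pi_{\mathcal X}(x_t+\gamma\zeta)$. Since the projection is nonexpansive,

$$a\le\gamma r_t+\gamma\|\mathcal A(x_t)-\mathcal A(p_t)\|\le2\gamma\rho_t,\qquad\|x_{t+1}-x_t\|\le\gamma r_t+a/4\le2\gamma\rho_t.$$

The bound on $\pi_t$ is immediate. The vector $(x_t-y_t)/\gamma-\mathcal A_b(p_t)$ lies in $\mathcal N_{\mathcal X}(y_t)$, so $r_b(y_t)\le a/\gamma+La+\rho_t\le4\rho_t$. This proves (2).

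Likewise $(x_t-x_{t+1})/\gamma-\mathcal A_b(y_t)\in\mathcal N_{\mathcal X}(x_{t+1})$, which gives $\gamma r_{t+1}\le a+\frac54e$. For both methods, $\gamma\|\mathcal A(x_{t+1})-\mathcal A(p_{t+1})\|\le e/4$. Hence

$$\gamma^2\rho_{t+1}^2\le3(a^2+e^2),\qquad\pi_{t+1}\le e^2/4.\tag{5}$$

The optimality conditions of the two projections give

$$2\gamma\langle\mathcal A_b(y_t),x_{t+1}-x\rangle\le\|x_t-x\|^2-\|x_{t+1}-x\|^2-\|x_t-x_{t+1}\|^2,$$

$$2\gamma\langle\mathcal A_b(p_t),y_t-x_{t+1}\rangle\le\|x_t-x_{t+1}\|^2-a^2-e^2.$$

Moreover,

$$2\gamma\langle\mathcal A(y_t)-\mathcal A(p_t),y_t-x_{t+1}\rangle\le\tfrac12ae+\sqrt{\pi_t}\,e\le\tfrac14a^2+\tfrac12e^2+\pi_t.$$

Adding these three inequalities and using (5) yields (3). For $x=x^*$ the inner product in (3) is non-negative, and telescoping gives (4). ■

## Appendix C. On the Lower Bounds

Both lower bounds use the following reverse energy estimate.

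**Proposition 8** *Suppose that all $x_t,y_t$ lie in the interior of $\mathcal X$, and that $\mathcal A_b(x^*)=0$. Then $r_{t+1}\ge r_t/2$, $\rho_t\le2r_t$, $\|\mathcal A_b(y_t)\|\le\frac32r_t$, and*

$$\|x_{t+1}-x^*\|^2\ge\|x_t-x^*\|^2-2\gamma\langle\mathcal A_b(y_t),y_t-x^*\rangle-5\gamma^2r_t^2.\tag{6}$$

**Proof** The projections are inactive and $r_t=\|\mathcal A_b(x_t)\|$. We show by induction that $\|\mathcal A(x_t)-\mathcal A(p_t)\|\le r_t/2$. This holds at $t=0$. If it holds at $t$, then we obtain successively

$$\|\mathcal A_b(p_t)\|\le\tfrac32r_t,\quad\|\mathcal A(y_t)-\mathcal A(x_t)\|\le\tfrac38r_t,\quad\|\mathcal A_b(y_t)\|\le\tfrac{11}8r_t,\quad r_{t+1}\ge\tfrac{21}{32}r_t.$$

It follows that

$$\|\mathcal A(x_{t+1})-\mathcal A(y_t)\|\le\tfrac14\|\mathcal A(y_t)-\mathcal A(p_t)\|\le\tfrac7{32}r_t\le\tfrac12r_{t+1}.$$

This closes the induction and proves the first three claims. For (6), expand $\|x_t-x^*-\gamma\mathcal A_b(y_t)\|^2$, discard the term $\gamma^2\|\mathcal A_b(y_t)\|^2$, and substitute $x_t=y_t+\gamma\mathcal A_b(p_t)$ in the inner product. ■

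For $u\in\mathbb R^2$ we write $u^\perp=(u_2,-u_1)$.

### C.1. The converse part of Theorem 3

On the unit disc with $\sigma\le L$, the quantity $\kappa$ is comparable to $(\gamma\sigma)^{-2}$. Take $\mathcal A(x)=\nu x^\perp$ with $0<\nu\le\sigma$, and consider the event $\|b\|\le\nu/4$.

On this event the zero $x^*$ of $\mathcal A_b$ has norm at most $1/4$. By (4) and (2), $\|x_t\|\le1/2$ and $\|y_t\|\le5/8$, so Proposition 8 applies. The inner product in (6) vanishes, and $r_t=\nu\|x_t-x^*\|$. Thus $r_{t+1}^2\ge(1-5\gamma^2\nu^2)r_t^2$. Since $5\gamma^2\nu^2\le5/16$,

$$r_T\ge\|b\|\exp(-5\gamma^2\nu^2T).$$

First choose $\nu=\sigma$. With probability at least $c$ we have $\sigma/8\le\|b\|\le\sigma/4$, and then $T_\varepsilon\ge\log(\sigma/(8\varepsilon))/(5\gamma^2\sigma^2)$. This matches the first bound.

Next choose $\nu=1/(\gamma\sqrt T)\le\sigma$. The density of $b$ on $\mathbb B(0,\nu/4)$ is at least $c/\sigma^2$, so

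$$\mathbb E\,r_T\ge\frac{c\nu^3}{\sigma^2}=\frac{c}{\gamma^3\sigma^2T^{3/2}}.$$

This matches the second bound. By skew-symmetry,

$$\operatorname{Gap}_{\mathcal X}(x)=\sup_{x'\in\mathcal X}\langle\mathcal A_b(x),x-x'\rangle\ge(1-\|x\|)\|\mathcal A_b(x)\|,$$

so the same example matches the third. ■

For fixed $\nu$, on the same event, the average $\bar y_T$ of $y_0,\dots,y_{T-1}$ satisfies $T\mathcal A_b(\bar y_T)=(x_0-x_T)/\gamma\to-x^*/\gamma$. By Fatou's lemma, its expected residual and expected gap are $\Omega(1/T)$.

### C.2. Proof of Theorem 2

We first work in the plane, and we construct the *inverse* of $\mathcal A$.

**Parameters.** Let $(\beta_k)_{k\ge1}$ list the rationals greater than $1/2$, each infinitely often. Put $M_0=6$ and $\varepsilon_0=1/2$. For $k\ge1$ define

$$\varepsilon_k=M_k^{-2\beta_k},\qquad\ell_k=\frac{M_k\varepsilon_k}{\varepsilon_{k-1}},$$

where $M_k$ is chosen so large that

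$$M_k\ge(M_{k-1}/\varepsilon_{k-1})^k\qquad\text{and}\qquad\ell_k\le\varepsilon_{k-1}/2.\tag{7}$$

This is possible because $2\beta_k>1$. It follows that $M_k\ge2M_{k-1}$ and $6\varepsilon_k\le\ell_k\le\varepsilon_{k-1}/2$. It also follows that $M_{k-1}$ and $1/\varepsilon_{k-1}$ are both $M_k^{o(1)}$.

**Building blocks.** Fix a smooth function $f$ supported in $(-3,3)$, with $|f|\le3$ and $f(s)=s$ on $[-2,2]$. Let $f_k$ be the $\ell_k$-periodic function equal to $\varepsilon_kf(s/\varepsilon_k)$ for $|s|\le\ell_k/2$. Define $\psi_k$ by $\psi_k''=3\varepsilon_k|f_k''|$ and $\psi_k(0)=\psi_k'(0)=0$. Set

$$h_k(u)=M_k\big[f_k(u_1)f_k(u_2)+\psi_k(u_1)-\psi_k(u_2)\big],\qquad\mathcal B_k=(\partial_1h_k,-\partial_2h_k).$$

These maps have four properties.

(i) $\mathcal B_k$ is monotone. Indeed, $|f_k|\le3\varepsilon_k$ gives $\partial_{11}h_k\ge0\ge\partial_{22}h_k$.

(ii) $\mathcal B_k$ is $CM_k$-Lipschitz, because $|f_k|\le3\varepsilon_k$, $|f_k'|\le C$ and $|f_k''|\le C/\varepsilon_k$.

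(iii) The integral of $|f_k''|$ over one period equals $\int|f''|$. Hence

$$\|\mathcal B_k(u)\|\le CM_k\varepsilon_k(1+\|u\|/\ell_k)\le C\varepsilon_{k-1}(1+\|u\|).$$

(iv) On each square of half-side $2\varepsilon_k$ centered at a point of $\ell_k\mathbb Z^2$, the map $\mathcal B_k(u)-M_ku^\perp$ is constant.

**The operator.** By (iii), the series $\mathcal B(u)=u+\sum_{k\ge1}\mathcal B_k(u)$ converges locally uniformly. The map $\mathcal B$ is continuous and $1$-strongly monotone, so it is a bijection of $\mathbb R^2$ by Proposition 12(a). Its inverse $\mathcal A=\mathcal B^{-1}$ is monotone and $1$-Lipschitz. Every tilt is solvable, with $x^*=\mathcal B(b)$.

To see that $\mathcal A$ is a saddle operator, let $h(u)=(u_1^2-u_2^2)/2+\sum_kh_k(u)$. This is a $C^1$ function with saddle operator $\mathcal B$. Define

$$\Phi(x)=\max_{u_1}\min_{u_2}\,[x_1u_1-x_2u_2-h(u)].$$

The bracket has the unique saddle point $u=\mathcal A(x)$, which depends continuously on $x$. The envelope theorem gives $(\partial_1\Phi,-\partial_2\Phi)=\mathcal A$. Since $\mathcal A$ is monotone, $\Phi$ is convex-concave.

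Let $U_k=\{s\in\mathbb R:\operatorname{dist}(s,\ell_k\mathbb Z)\le\varepsilon_k\}$.

**Proposition 9** *Suppose that $b\in U_k\times U_k$ for infinitely many $k$ with $\beta_k=\beta$. Then every run with $x_0\ne\mathcal B(b)$ satisfies $\limsup_TT^\alpha r_T=\infty$ for all $\alpha>\beta$.*

**Proof** Take such a $k$, and write $M=M_k$ and $\varepsilon=\varepsilon_k$. Apply (ii) to the levels below $k$, (iv) to level $k$, and (iii) to the levels above $k$. This gives

$$\|\mathcal B(b+u)-\mathcal B(b)-Mu^\perp\|\le\Lambda\varepsilon\qquad\text{for }\|u\|\le\varepsilon,$$

where $\Lambda=C(1+\|b\|)M_{k-1}=M^{o(1)}$. For large $k$ we have $1\le\Lambda\le M/100$. Substituting $u=\mathcal A_b(x)$, we see that whenever $\|\mathcal A_b(x)\|\le\varepsilon$,

$$\big|\,\|x-x^*\|-M\|\mathcal A_b(x)\|\,\big|\le\Lambda\varepsilon,\qquad\langle\mathcal A_b(x),x-x^*\rangle\le\Lambda\varepsilon^2.\tag{8}$$

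We have $r_0>0$, and $r_t\to0$ by (4). Let $s$ be the first time with $r_s\le\varepsilon/4$. For large $k$ we have $s\ge1$, so $r_s>\varepsilon/8$ by Proposition 8. For all $t\ge s$, Propositions 6 and 8 give $r_t\le\rho_s\le\varepsilon/2$ and $\|\mathcal A_b(y_t)\|\le\varepsilon$. Thus (8) applies to all these iterates.

By (8), $\|x_s-x^*\|\ge M\varepsilon/9$. By (6) and (8), each later step decreases $\|x_t-x^*\|^2$ by at most

$$2\gamma\Lambda\varepsilon^2+\tfrac54\gamma^2\varepsilon^2\le\Lambda\varepsilon^2.$$

At time $T=s+\lfloor M^2/(200\Lambda)\rfloor$ we therefore still have $\|x_T-x^*\|\ge M\varepsilon/12$. By (8) again, $r_T\ge\varepsilon/14$. Hence $T^\alpha r_T\ge M^{2\alpha-2\beta-o(1)}$, and both this quantity and $T$ tend to infinity with $k$. ■

**The dimension.** Fix a rational $\beta>1/2$. Let $k_0<k_1<\cdots$ be the indices with $\beta_k=\beta$, and put $E_\beta=\bigcap_jU_{k_j}$.

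Each component interval of $U_{k_{j-1}}$ contains at least $m_j=\lfloor\varepsilon_{k_{j-1}}/\ell_{k_j}\rfloor\ge2$ component intervals of $U_{k_j}$. These are separated by gaps of length at least $\delta_j=\ell_{k_j}/2$. Writing $k=k_{j-1}$, we have for $j\ge2$

$$m_j\delta_j\ge\frac{\varepsilon_k}4=\frac{M_k^{-2\beta}}4,\qquad m_{j-1}\ge\frac{\varepsilon_{k-1}}{2\ell_k}=M_k^{2\beta-1-o(1)}.$$

Proposition 12(c) gives $\dim_HE_\beta\ge1-1/(2\beta)$.

In dimension $d$, give the minimizing player $d-2$ further coordinates $x'$, and add $\|x'\|^2/2$ to $\Phi$. The iterations decouple, and the residual is at least that of the planar part.

Fix a method, a step size and an initial point. For rational $\beta\in(1/2,\alpha)$, Proposition 9 shows that the set in Theorem 2 contains $E_\beta\times E_\beta\times\mathbb R^{d-2}$, except possibly for the tilts whose planar problem is solved by the initial point. Those tilts form an affine subspace of dimension $d-2<d-1/\beta$. By Proposition 12(d), the set in Theorem 2 has dimension at least $d-1/\beta$. Letting $\beta\uparrow\alpha$ proves the lower bound. The upper bound is Theorem 1. ■

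## Appendix D. Analysis

### D.1. Proof of Theorem 5

Translate $z$ to the origin and measure lengths in units of $2\gamma\varepsilon$. By enlarging the ball, we may assume $W\ge1$. Let

$$S=\{t\in I_\varepsilon:\ \|x_t\|\le W\}.$$

By (4), $S$ is finite, and we may assume it is non-empty. We must show that $|S|\le CW^2$.

Put $s_0=\min S$. All times below are at least $s_0$, but they need not belong to $I_\varepsilon$. Let $v_t$ denote $\gamma\mathcal A_b(y_t)$ in the new units. Proposition 6, (2) and monotonicity give

$$\|y_t-x_t\|\le1,\qquad\|x_{t+1}-x_t\|\le1,\qquad0\le\pi_t\le1,\qquad\langle v_i-v_j,y_i-y_j\rangle\ge0.$$

Set $\theta=1/192$. Summing (3) shows that, for $s<u$ and $x\in\mathcal X$,

$$2\sum_{j=s}^{u-1}\langle v_j,y_j-x\rangle+\theta(u-s)\mathbf 1_{\{u\in I_\varepsilon\}}\le\|x_s-x\|^2-\|x_u-x\|^2+1.\tag{9}$$

Steps 1–3 draw three consequences from (9). Steps 4 and 5 use them to count the visits.

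**Step 1: two pieces of the trajectory separate slowly.** We claim that for all times $s,t$ and all $k\ge0$,

$$\|x_{s+k}-x_{t+k}\|^2\le\|x_s-x_t\|^2+8k.\tag{10}$$

Write $\Delta_t=x_{t+1}-x_t$ and $q_t=x_t+x_{t+1}$. Apply (9) to the single step at $s$ with $x=y_t$, and to the single step at $t$ with $x=y_s$. Adding the two and using monotonicity gives

$$\langle\Delta_s,q_s-2y_t\rangle+\langle\Delta_t,q_t-2y_s\rangle\le2.$$

Since $\|q_j-2y_j\|\le3$ for every $j$,

$$\|x_{s+1}-x_{t+1}\|^2-\|x_s-x_t\|^2=\langle\Delta_s,q_s-q_t\rangle+\langle\Delta_t,q_t-q_s\rangle\le8.$$

Iterating proves (10).

**Step 2: one piece bounds the escape speed of every other piece.** Let $R,\delta\ge1$ and $\tau\ge1$. Suppose that $\|x_j\|\le R$ for $s\le j\le s+\tau$, and that $\|x_s-x_{s+\tau}\|\le\delta$. We claim that

$$\|x_t\|\le R\quad\Longrightarrow\quad\|x_{t+k}\|\le6R+14\,\frac{\delta k}\tau\quad\text{for all }k\ge0.\tag{11}$$

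Let $\bar y\in\mathcal X$ be the mean of $y_s,\dots,y_{s+\tau-1}$, so that $\|\bar y\|\le2R$. Let $H=\max\{R,\|x_t\|,\dots,\|x_{t+k}\|\}$. For $t\le j<t+k$, monotonicity and (9) with $x=y_j$ give

$$2\tau\langle v_j,\bar y-y_j\rangle\le2\sum_{i=s}^{s+\tau-1}\langle v_i,y_i-y_j\rangle\le\delta(2R+2\|y_j\|)+1\le7\delta H.$$

Now apply (9) from time $t$ with $x=\bar y$. For every $k'\le k$,

$$\|x_{t+k'}-\bar y\|^2\le\|x_t-\bar y\|^2+1+7\delta Hk/\tau\le10R^2+7\delta Hk/\tau.$$

Hence $H^2\le28R^2+14\delta Hk/\tau$, which implies (11).

**Step 3: a late return requires a large excursion.** Let $s<u$ belong to $S$. Suppose that $\|x_j\|\le H$ for $s\le j\le u$, where $H\ge W$. We claim that

$$\theta(u-s)\le13WH.\tag{12}$$

Apply (9) at the mean $\bar y$ of $y_s,\dots,y_{u-1}$. The sum in (9) is non-negative, because

$$\sum_j\langle v_j,y_j-\bar y\rangle=\frac1{2(u-s)}\sum_{i,j}\langle v_i-v_j,y_i-y_j\rangle.$$

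The right-hand side of (9) equals $\langle x_s-x_u,x_s+x_u-2\bar y\rangle+1$, which is at most $2W\cdot6H+1$. This proves (12).

**Step 4: visits in a short window.** Define

$$n=\lceil728W^2/\theta\rceil,\qquad V=\sqrt{4W^2+8n},\qquad R=V+\max_{0\le k\le n}\|x_{s_0+k}\|.$$

Note that $W\le V\le CW$. By (10),

$$\|x_{s+k}-x_{s_0+k}\|\le V\quad\text{and}\quad\|x_{s+k}\|\le R\qquad\text{for }s\in S,\ 0\le k\le n.\tag{13}$$

For each integer $i\ge0$ with $4iV\le R-V$, let $k_i\le n$ be the first $k\ge0$ with $\|x_{s_0+k}\|\ge4iV$. There are at least $R/(5V)$ such integers $i$. Since $\|x_{s_0}\|\le V$ and the steps have length at most $1$, we have $\|x_{s_0+k_i}\|\le(4i+1)V$. By (13),

$$(4i-1)V\le\|x_{s+k_i}\|\le(4i+2)V\qquad\text{for all }s\in S.$$

These ranges are disjoint for different $i$. Therefore the translates $S+k_i$ are pairwise disjoint.

If $J$ is any interval of $n$ integers, all the sets $(S\cap J)+k_i$ lie in one interval of $2n$ integers. Consequently,

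$$|S\cap J|\le10nV/R.\tag{14}$$

**Step 5: the number of windows.** Let $K=\max S-s_0$. If $K<n$, then $|S|\le n\le CW^2$ and we are done.

Otherwise, let $\tau$ be the smallest difference of two elements of $S$ that is at least $n$, and choose $s$ with $s,s+\tau\in S$. Cover $S$ greedily by intervals of $n$ integers, each starting at the first uncovered element of $S$. Successive starting points differ by at least $n$, and hence by at least $\tau$. So at most $K/\tau+1\le2K/\tau$ intervals are used.

By (13), Step 2 applies to the window $[s,s+n]$ with radius $R$ and $\delta=2R$. Taking $t=s$ gives

$$\|x_{s+k}\|\le R':=34R\tau/n\qquad\text{for }0\le k\le\tau.$$

Thus Step 2 also applies to the window $[s,s+\tau]$, with radius $R'$ and $\delta=2W$. Taking $t=s_0$ gives

$$\|x_{s_0+k}\|\le6R'+28WK/\tau\qquad\text{for }0\le k\le K.$$

Now apply (12) to the first and last elements of $S$. Since $\tau\ge n\ge728W^2/\theta$,

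$$\theta K\le78WR'+364W^2K/\tau\le78WR'+\theta K/2.$$

Hence $K/\tau\le CWR/n$. Combining this with (14),

$$|S|\le\frac{2K}\tau\cdot\frac{10nV}R\le CWV\le CW^2.\qquad■$$

### D.2. From trajectories to a measure on tilts

Fix $\lambda>0$. For $z\in\mathbb R^d$, let $\xi(z)\in\mathcal X$ be the unique solution of the VI with the strongly monotone operator $x\mapsto\mathcal A(x)+\lambda x-z$. Put

$$G_\lambda(z)=z-\lambda\xi(z)\in\mathcal A(\xi(z))+\mathcal N_{\mathcal X}(\xi(z)).$$

This is Minty's parametrization of the graph of $\mathcal A+\mathcal N_{\mathcal X}$. It does not depend on $b$.

**Proposition 10** *For all $b,z\in\mathbb R^d$ and $x\in\mathcal X$,*

$$\|G_\lambda(z)-b\|^2\le\|z-b-\lambda x\|^2+r_b(x)^2.\tag{15}$$

*In particular, $G_\lambda$ is nonexpansive.*

**Proof** Choose $u$ with $\|u\|=r_b(x)$ and $b+u\in\mathcal A(x)+\mathcal N_{\mathcal X}(x)$. Put $h=\lambda(\xi(z)-x)$. Monotonicity of $\mathcal A+\mathcal N_{\mathcal X}$ gives $\langle G_\lambda(z)-b,h\rangle\ge\langle u,h\rangle$. Since $z-b-\lambda x=G_\lambda(z)-b+h$,

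$$\|z-b-\lambda x\|^2\ge\|G_\lambda(z)-b\|^2+2\langle u,h\rangle+\|h\|^2\ge\|G_\lambda(z)-b\|^2-\|u\|^2.$$

For the last claim, take $b=G_\lambda(z')$ and $x=\xi(z')$. ■

**Proof of Theorem 1** Take $\lambda=1$. For each integer $m\ge1$, define the finite Borel measure

$$\mu_m(E)=\operatorname{vol}\{z\in\mathbb B(0,m):\ G_1(z)\in E\}.$$

Let $\mathcal E_\alpha$ be the set of $b$ such that, for some $m$,

$$\limsup_{\varepsilon\to0}\frac{\mu_m(\mathbb B(b,\varepsilon))}{\varepsilon^{d-1/\alpha}}=\infty.$$

By Proposition 12(b), $\mathcal H^{d-1/\alpha}(\mathcal E_\alpha)=0$.

Consider a solvable $b\notin\mathcal E_\alpha$ and any run. By (4), we can choose $m\ge\|b\|+\sup_t\|x_t\|+1$. Let $\varepsilon\le1$, and consider the balls $\mathbb B(b+x_t,\varepsilon)$ for $t\in I_\varepsilon$. They lie in $\mathbb B(0,m)$, and by (15) the map $G_1$ sends them into $\mathbb B(b,2\varepsilon)$. By Theorem 5, no point belongs to more than $C(1+\gamma^{-2})$ of them. Hence

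$$|I_\varepsilon|\operatorname{vol}\mathbb B(0,\varepsilon)\le C(1+\gamma^{-2})\,\mu_m(\mathbb B(b,2\varepsilon)).$$

Since $b\notin\mathcal E_\alpha$, this gives $|I_\varepsilon|=\mathcal O(\varepsilon^{-1/\alpha})$.

Only finitely many $t$ have $\rho_t>1$. Summing over dyadic epochs therefore shows that $\#\{t:\rho_t>\varepsilon\}=\mathcal O(\varepsilon^{-1/\alpha})$. As $\rho_t$ is non-increasing, $\rho_T=\mathcal O(T^{-\alpha})$. The theorem follows from (1), (2) and the boundedness of the iterates. ■

### D.3. Random tilts

To obtain constants independent of the dimension, we replace balls by Gaussian kernels. Let $\phi_\varepsilon$ be the density of $N(0,\varepsilon^2I_d)$.

**Proposition 11** *For every solvable $b$, every run, and all $\varepsilon,\lambda>0$,*

$$|I_\varepsilon|\le C\Big(1+\frac1{\gamma^2\lambda^2}\Big)\int_{\mathbb R^d}\phi_\varepsilon(G_\lambda(z)-b)\,dz.$$

**Proof** We may assume that $I_\varepsilon$ is non-empty. For $t\in I_\varepsilon$, put $F_t(z)=\phi_\varepsilon(z-b-\lambda x_t)$. By (15),

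$$\max_{t\in I_\varepsilon}F_t(z)\le\sqrt e\,\phi_\varepsilon(G_\lambda(z)-b).\tag{16}$$

Each $F_t$ integrates to $1$, and $\sum_tF_t\le(\max_tF_t)^{1/2}\sum_tF_t^{1/2}$. The Cauchy–Schwarz inequality gives

$$|I_\varepsilon|^2\le\Big(\int\max_tF_t\Big)\sum_{s,t\in I_\varepsilon}\int\sqrt{F_sF_t}=\Big(\int\max_tF_t\Big)\sum_{s,t\in I_\varepsilon}\exp\Big(-\frac{\lambda^2\|x_s-x_t\|^2}{8\varepsilon^2}\Big).$$

For fixed $t$, split the sum over $s$ into shells of width $\varepsilon/\lambda$ around $x_t$. By Theorem 5, that sum is at most

$$C\sum_{j\ge1}e^{-(j-1)^2/8}\Big(1+\frac{j^2}{\gamma^2\lambda^2}\Big)\le C\Big(1+\frac1{\gamma^2\lambda^2}\Big).$$

Divide by $|I_\varepsilon|$ and use (16). ■

**Proof of Theorem 3** The converse part was proved in Appendix C.1. For the upper bounds, note first that the iterates are continuous in $b$ and that $r_b(x)$ is jointly lower semicontinuous. All the quantities below are therefore measurable.

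Take $\lambda=\sigma/w$ and put $\varsigma=\sqrt{\sigma^2+\varepsilon^2}$. Averaging over $b$ convolves two Gaussian densities. Since $G_\lambda(z)\in z-\lambda\mathcal X$, Proposition 12(e) gives

$$\mathbb E\int\phi_\varepsilon(G_\lambda(z)-b)\,dz=\int\phi_\varsigma(G_\lambda(z)-b_0)\,dz\le\int\sup_{x\in\mathcal X}\phi_\varsigma(z-b_0-\lambda x)\,dz\le e^{\lambda w/\varsigma}\le e.$$

By Proposition 11,

$$\mathbb E|I_\varepsilon|\le C\kappa\qquad\text{for every }\varepsilon>0.\tag{17}$$

By (4), at most $1+12D^2/(\gamma\sigma)^2$ times satisfy $\rho_t>\sigma$. This number is at most $C\kappa$, because $\mathcal X$ contains a segment of length $D$ and so $w\ge D/\sqrt{2\pi}$. Therefore

$$T_\varepsilon\le\#\{t:\rho_t>\varepsilon\}\le C\kappa+\sum_{j\ge0:\ 2^{-j}\sigma>\varepsilon}|I_{2^{-j}\sigma}|.$$

Taking expectations and using (17) proves the first bound.

For the second bound, put $\eta=5D/(\gamma\sqrt T)$. By (4), at most $12T/25$ times $t\ge1$ have $\rho_t>\eta$. Thus at least $T/2$ times $t\in\{1,\dots,T\}$ satisfy $\rho_T\le\rho_t\le\eta$, and

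$$\frac T2\rho_T\le\sum_{t:\ \rho_t\le\eta}\rho_t\le\sum_{j\ge0}2^{-j}\eta\,|I_{2^{-j}\eta}|.$$

By (17), $\mathbb E\rho_T\le C\kappa\eta/T$, which is the second bound. The third follows from (1). ■

**Proof of Corollary 4** The domain is a product of two simplices, so $D=2$ and $w\le2\sqrt{2\log n}$. The operator is $(u,v)\mapsto(Pv,-P^\top u)$, and $\operatorname{Gap}_{\mathcal X}$ is the duality gap.

Adding multiples of $\mathbf 1$ to either block of the operator changes neither the iterates, nor the residual, nor the gap. We may therefore use the operator $(u,v)\mapsto(P_0v,-P_0^\top u)$, where $P_0=QPQ$, with the tilt

$$b=\big(-QP\mathbf 1/n,\ QP^\top\mathbf 1/n\big).$$

The quantities $QPQ$, $QP\mathbf 1$ and $QP^\top\mathbf 1$ depend on mutually orthogonal components of the Gaussian matrix, so they are independent. Add independent Gaussian multiples of $\mathbf 1$ to the two blocks of $b$, so that its covariance becomes $(\sigma^2/n)I_{2n}$.

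Now condition on $P_0$, which fixes the operator and the step size. Theorem 3 applies with

$$\kappa\le1+C\|P_0\|^2\,\frac{n\log n}{\sigma^2}.$$

Finally, $\mathbb E\|P_0\|^2\le\mathbb E\|P\|_F^2\le2n^2$. By (1), the duality gap is at most $\varepsilon$ from time $T_{\varepsilon/2}$ on, and the claim follows. ■

## Appendix E. Auxiliary results

We collect the standard facts used above.

**Proposition 12**

(a) [7, Theorem 2.3.3] *A VI with a continuous, strongly monotone operator on a non-empty closed convex subset of $\mathbb R^d$ has exactly one solution.*

(b) [8, Proposition 4.9] *If $\mu$ is a finite Borel measure on $\mathbb R^d$ with bounded support and $s>0$, then the set of $b$ with $\limsup_{\varepsilon\to0}\varepsilon^{-s}\mu(\mathbb B(b,\varepsilon))=\infty$ has $\mathcal H^s$-measure zero.*

(c) [8, Example 4.6] *Let $K_0\supset K_1\supset\cdots$ be finite unions of disjoint compact intervals, where $K_0$ is an interval and the maximal length of the intervals tends to zero. Suppose that each interval of $K_{j-1}$ contains at least $m_j\ge2$ intervals of $K_j$, separated by gaps of at least $\delta_j$, with $0<\delta_{j+1}<\delta_j$. Then*

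$$\dim_H\bigcap_jK_j\ge\liminf_{j\to\infty}\frac{\log(m_1\cdots m_{j-1})}{-\log(m_j\delta_j)}.$$

(d) [8, Chapter 7] *For non-empty Borel sets $E$ and $F$ in Euclidean spaces, $\dim_H(E\times F)\ge\dim_HE+\dim_HF$.*

(e) (McMullen's inequality for the Wills functional [11]; see [14, Section 2 and Appendix A] for this form.) *For every non-empty compact convex set $K\subseteq\mathbb R^d$ and $g\sim N(0,I_d)$,*

$$\int_{\mathbb R^d}\sup_{x\in K}\phi_1(z-x)\,dz\le\exp\Big(\mathbb E\sup_{x\in K}\langle g,x\rangle\Big).$$
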